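\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \Mh {\widehat{M}}
\def \Uh {\widehat{U}}
\def \Vh {\widehat{V}}
\def \Fh {\widehat{F}}
\def \muh {\widehat{\mu}}
\def \xt {\widetilde{\xi}}
\def \et {\widetilde{\eta}}
\def \Rt {\mathcal{R}}
\def \Ac {\mathcal{A}}
\def \Hc {\mathcal{H}}
\def \Ic {\mathcal{I}}
\def \Wc {\mathcal{W}}
\def \Ent {\mathrm{Ent}}
\def \rank {\mathrm{rank}}
\def \lmin {\lambda_{\min}}
\def \eps {\epsilon}

\title{Scattered Entries Are as Good as a Block\\ for CUR with Incomplete Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}

A CUR decomposition approximates a matrix $M\in\R^{n\times m}$ by joining some of its columns and rows through a small core matrix~\citep{dmm}. \citet{jinzhu}, and later \citet{xjz15}, showed how to find the core without reading all of $M$. They extract orthonormal bases $\Uh\in\R^{n\times r}$ and $\Vh\in\R^{m\times r}$ from uniformly sampled columns and rows, and fit $\Uh Z\Vh^{\top}$ by least squares to a set $\Omega$ of uniformly sampled entries. Their analysis rests on the strong convexity of this regression, which they prove for
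\begin{equation}
|\Omega| = O(\muh^2r^2\log r), \label{eqn:old}
\end{equation}
where $\muh$ is the coherence of the two bases.

This bound ignores how well rows and columns can actually be sampled. Suppose that $d$ random rows of $\Uh$, properly scaled, have their least singular value bounded away from zero, and that the same holds for $\Vh$. Then the entries of a random $d\times d$ \emph{block} make the regression strongly convex, because the Hessian is a Kronecker product. The scattered entries used by the algorithm have no such structure: in a large matrix, no two of them even share a row or a column. We therefore ask whether scattered entries are always as good as a block.

We show that they are, up to a constant factor in their number. For \emph{every} pair of bases,
\begin{equation}
|\Omega| = O_\eps\big(d\cdot\min\{d,\ \muh r\}\big) \label{eqn:new}
\end{equation}
scattered entries give the normalized strong convexity of a $d\times d$ block, up to an additive $\eps$ (Theorem~\ref{thm:main}). Since $d=O(\muh r\log r)$ always suffices, (\ref{eqn:new}) contains (\ref{eqn:old}) up to the constant. When $d=O(r)$ it gives the optimal $O(r^2)$, with no logarithm and no incoherence assumption. It is tight for every $d$ between $\muh r$ and $\muh r\log r$ (Theorem~\ref{thm:lower}). The gain concerns the regression step. That step is a small part of the sampling cost when whole rows and columns are read, and it is the entire cost when the bases are given as side information~\citep{xjz13}.

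In the language of random matrices, the result says that the number of samples needed to bound an empirical covariance from below is submultiplicative, up to a constant, under tensor products of independent isotropic vectors. The matrix Chernoff bound~\citep{tropp12} gives only (\ref{eqn:old}). The logarithm can be removed under moment or small-ball conditions~\citep{sv,km,oliveira}, and recent work on Khatri--Rao sketches also relies on distributional assumptions on the factors~\citep{cemt,bm}. Such conditions are not necessary for $d=O(r)$; they fail, for example, for very sparse vectors. The comparison theorem of \citet{tropp25} covers sparse vectors, but applied to a product it leaves a Gaussian matrix of dimension $r^2$ to be analyzed for each pair of factors. We assume only that each factor can be sampled, for whatever reason, and we know of no earlier bound on the least eigenvalue of this kind.

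The closest question we know of comes from coding theory. \citet{psz} show that tensor products preserve the erasure decoding performance of linear codes. This concerns unique recovery rather than conditioning. Our Theorem~\ref{thm:span} is a statement of that kind and has a short proof. The main contribution is the quantitative result in Section~\ref{sec:full}, which needs a different method.

\section{Algorithm and Notation}

We use the algorithm of \citet{jinzhu}. Sample $d$ columns and $d$ rows of $M$, uniformly and with replacement. Let $\Uh$ and $\Vh$ hold the $r$ leading left singular vectors of the sampled columns and right singular vectors of the sampled rows. Put each index pair in $\Omega$ independently with probability $p=N/(mn)$, so that $N=\E|\Omega|$. Let $\Rt_\Omega$ set the entries outside $\Omega$ to zero. The output is $\Mh=\Uh Z_*\Vh^{\top}$, where $Z_*$ solves
\begin{equation}
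\min_{Z}\ \|\Rt_\Omega(M-\Uh Z\Vh^{\top})\|_F^2. \label{eqn:opt}
\end{equation}
If a theorem asks for $N>mn$, one observes every entry and its conclusion is immediate.

Our results on (\ref{eqn:opt}) hold for arbitrary $\Uh\in\R^{n\times r_1}$ and $\Vh\in\R^{m\times r_2}$ with orthonormal columns. Define
\[
\xi_i=\sqrt n\,\Uh^{\top}e_i,\qquad \eta_j=\sqrt m\,\Vh^{\top}e_j,\qquad\mbox{so that}\qquad \frac1n\sum_i\xi_i\xi_i^{\top}=I,\quad \frac1m\sum_j\eta_j\eta_j^{\top}=I .
\]
When $r_1=r_2=r$, the coherence is given by $\muh r=\max_{i,j}\max\{|\xi_i|^2,|\eta_j|^2\}$. The normalized strong convexity of (\ref{eqn:opt}) is
\[
\gamma(\Omega)=\min_{\|Z\|_F=1}\frac1p\|\Rt_\Omega(\Uh Z\Vh^{\top})\|_F^2
=\lmin\Big(\frac1N\sum_{(i,j)\in\Omega}(\xi_i\otimes\eta_j)(\xi_i\otimes\eta_j)^{\top}\Big).
\]
For a single basis, with $i_1,\ldots,i_d$ independent and uniform in $[n]$, define
\[
\alpha(\Uh,d)=\E\min\Big\{1,\ \lmin\Big(\frac1d\sum_{k=1}^d\xi_{i_k}\xi_{i_k}^{\top}\Big)\Big\}.
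\]
Apart from the caps at $1$, the product $\alpha(\Uh,d_1)\alpha(\Vh,d_2)$ is exactly the expected normalized strong convexity of a random $d_1\times d_2$ block.

We write $P_W$ for the orthogonal projection onto $W$, and $\Ent$ for Shannon entropy in nats. Matrices carry the Frobenius inner product, and $\xi\otimes\eta$ is identified with $\xi\eta^{\top}$. The letter $C$ denotes absolute constants. The symbol $C_\eps$ denotes numbers that are at least $1$, depend only on $\eps$, and are at most polynomial in $1/\eps$. Both may change from line to line, and we have not tried to make them small.

\section{Supporting Theorems}

A \emph{Poisson sample of size $s$} from $[n]$ consists of $\mathrm{Poisson}(s)$ independent uniform draws. Equivalently, the multiplicities of the indices are independent $\mathrm{Poisson}(s/n)$ variables. We use two standard facts. First, $\Pr\{\mathrm{Poisson}(d)\ge d\}\ge1/2$ for every integer $d$. Second, a multiset $Y$ with independent $\mathrm{Poisson}(\nu_i)$ multiplicities satisfies Mecke's formula
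\begin{equation}
\E\sum_{i\in Y}f(i,Y)=\sum_i\nu_i\,\E f(i,Y+i), \label{eqn:mecke}
\end{equation}
where $Y+i$ has one more copy of $i$. For a nonnegative vector $\nu$ indexed by a finite set, let $\Omega_\nu$ contain each index $e$ independently with probability $1-\exp(-\nu_e)$.

\begin{thm}\label{thm:dry} \citep[Section 4.3]{dry}
For any finite family of vectors $(w_e)$, the function $\nu\mapsto\E\dim\mathrm{span}\{w_e:e\in\Omega_\nu\}$ is concave.
\end{thm}

\begin{thm}\label{thm:blm} \citep{blm}
Let $X$ be a bounded function of independent variables $\delta=(\delta_e)$, and let $X^{(e)}$ be its value after $\delta_e$ is replaced by an independent copy. If $\sum_e\E[(X^{(e)}-X)_+^2\mid\delta]\le v$ always, then $\Pr\{X<\E X-s\}\le\exp(-s^2/4v)$ for all $s>0$.
\end{thm}

The next inequality is in the spirit of \citet{sam}. We include its proof.

\begin{thm}\label{thm:double}
Let $c$ be a set function with $0\le c(S)-c(S\cup\{e\})\le1$ for all $S$ and $e$. Then
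\[
\E\,2^{c(\Omega_{2\nu})}\cdot\E\,2^{-c(\Omega_\nu)}\le1 .
\]
\end{thm}
\begin{proof}
We use induction on the number of indices. Fix $e$ and put $q=1-\exp(-\nu_e)$. Let $h\in[1,2]$ be the ratio of the conditional means of $2^{-c(\Omega_\nu)}$ given $e\in\Omega_\nu$ and given $e\notin\Omega_\nu$. By the induction hypothesis, the product is at most
\[
\Big((1-q)^2+\frac{1-(1-q)^2}{h}\Big)(1-q+qh).
\]
This is convex in $h$. It equals $1$ at $h=1$ and $1-q^2(1-q)/2$ at $h=2$.
\end{proof}

\section{Recovering a Low Rank Matrix Exactly}

We begin with matrices of rank $r$. Here it only matters that (\ref{eqn:opt}) has a unique solution.

\subsection{Main Result}

\begin{thm}\label{thm:span}
Assume that $d_1$ independent uniform draws from $(\xi_i)$ span $\R^{r_1}$ with probability at least $1/2$, and that $d_2$ such draws from $(\eta_j)$ span $\R^{r_2}$ with probability at least $1/2$. If $N\ge207\,d_1d_2\lceil t\rceil$, then $\gamma(\Omega)>0$ with probability at least $1-e^{-t}$.
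\end{thm}

This gives a recovery guarantee in which coherence does not appear.

\begin{thm}\label{thm:exact}
Let $\rank(M)=r$. Assume that $d_0$ random columns of $M$ span its column space with probability at least $1/2$, and likewise for rows. If $d\ge2d_0\lceil t\rceil$ and $N\ge207\,d_0^2\lceil t\rceil$, then $\Mh=M$ with probability at least $1-3e^{-t}$.
\end{thm}
\begin{proof}
With probability at least $1-2e^{-t}$, the bases $\Uh$ and $\Vh$ span the column and row spaces of $M$. A set of rows of $M$ then spans the row space exactly when the corresponding $\xi_i$ span $\R^r$, and similarly for columns. So Theorem~\ref{thm:span} applies. When $\gamma(\Omega)>0$, the matrix $\Uh^{\top}M\Vh$ is the only minimizer of (\ref{eqn:opt}).
\end{proof}

\paragraph{Remark} The hypothesis says only that the first stage of the algorithm, run with $d_0$ samples, finds each subspace half of the time. It gives no control of the size of $\gamma(\Omega)$, which is needed as soon as $M$ is not exactly of low rank.

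\subsection{Detailed Proof}

\subsubsection{Proof of Theorem~\ref{thm:span}}
Let $c(S)$ be the codimension of the span of $\{\xi_i\otimes\eta_j:(i,j)\in S\}$, and let $\Phi(\nu)=\E\,c(\Omega_\nu)$. The function $\Phi$ is nonincreasing, and it is convex by Theorem~\ref{thm:dry}.

Take a Poisson sample $Y$ of size $4d_1$ from $[n]$. Attach to each of its elements an independent Poisson sample of size $d_2$ from $[m]$. Call an element complete if the $\eta_j$ attached to it span $\R^{r_2}$, which has probability at least $1/4$. The complete elements form a Poisson sample of size at least $d_1$, so their $\xi_i$ span $\R^{r_1}$ with probability at least $1/4$. In that case the set of pairs obtained has $c=0$.

Given $Y$, this set of pairs is distributed as $\Omega_{\nu_Y}$, where $\nu_Y(i,j)$ is $d_2/m$ times the multiplicity of $i$. Let $\mathcal G$ be the event that $\Pr\{c=0\mid Y\}\ge1/8$. Then $\Pr(\mathcal G)\ge1/8$. On $\mathcal G$, Theorem~\ref{thm:double} and Jensen's inequality give $\Phi(2\nu_Y)\le3$. Every coordinate of $\E[2\nu_Y\mid\mathcal G]$ is at most $64d_1d_2/(mn)$. By convexity and monotonicity, a Poisson sample of size $64d_1d_2$ from $[n]\times[m]$ therefore has expected codimension at most $3$.

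If $x\ne0$, a union bound over $d_1$ draws shows that $\xi_i^{\top}x\ne0$ for at least a fraction $1/(2d_1)$ of the indices $i$. The same holds for the $\eta_j$. So for $Z\ne0$ we have $\xi_i^{\top}Z\eta_j\ne0$ for at least a fraction $1/(4d_1d_2)$ of the pairs. Thus each new uniform pair lowers a positive codimension with at least that probability.

Let uniform pairs arrive as a Poisson process of rate one. The expected time until $c=0$ is at most $(64+3\cdot4)d_1d_2=76d_1d_2$. By Markov's inequality, the pairs arriving in any period of length $207d_1d_2$ span on their own with probability at least $1-1/e$. We finish by taking $\lceil t\rceil$ disjoint periods and using $p\ge1-e^{-p}$. \qed

\section{Recovering the Core of a Full Rank Matrix}\label{sec:full}

We now let $M$ be arbitrary and bound $\gamma(\Omega)$ from below. The analysis has two steps. We first give a criterion for a random sample from a list of vectors to have a large least eigenvalue. We then verify the criterion for the products $\xi_i\otimes\eta_j$, using only the sampling behavior of the two factors.

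\subsection{Main Result}

Call a random vector $\Delta$ with finitely many values \emph{opaque} if
\begin{equation}
2\,\E\langle\Delta,z\rangle-\E|z|^2\le\Ent(z)\qquad\mbox{for every vector-valued function } z=z(\Delta). \label{eqn:opaque}
\end{equation}
The left side equals $\E|\Delta|^2-\E|\Delta-z|^2$. So no description of $\Delta$ saves more squared error than it costs in entropy. Call a list $\zeta_1,\ldots,\zeta_L$ \emph{$(\beta,D,K)$-flat} if
\begin{itemize}
\item[(a)] $|\zeta_e|^2\le D$ for every $e$;
\item[(b)] $\beta I\preceq\frac1L\sum_e\zeta_e\zeta_e^{\top}\preceq I$;
\item[(c)] $\E\,\frac1L\sum_e\min\{\langle\zeta_e,\Delta\rangle^2,D\}\ge\beta\,\E|\Delta|^2-K$ for every opaque $\Delta$.
\end{itemize}
Informally, (c) says that a direction whose energy sits on few members of the list has a short description. Such directions are the compressible vectors of \citet{lprt}. They occur at many scales, and the point of the next theorem is that the number of scales costs nothing.

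\begin{thm}\label{thm:flat}
Let $\zeta_1,\ldots,\zeta_L$ be $(\beta,D,K)$-flat with $K\ge1$. Let $\delta_1,\ldots,\delta_L$ be independent Bernoulli variables with mean $p$, and let $N=pL$. For $0<\eps\le1/2$,
\[
\E\,\lmin\Big(\frac1N\sum_e\delta_e\zeta_e\zeta_e^{\top}\Big)\ \ge\ \beta-5\eps-\frac{343\,KD}{\eps^4N}.
\]
\end{thm}

To verify flatness, we turn the sampling behavior of a basis into structure. The next theorem says that the loss from deleting a fraction $k/d$ of the rows is explained by a random subspace of dimension $O_\eps(k)$, which can be named with $O_\eps(k+1)$ nats. Let $\ell(\kappa)=2\log(\kappa+2)$, so that $\sum_{\kappa\ge0}e^{-\ell(\kappa)}\le1$.

\begin{thm}\label{thm:repair}
Let $\alpha=\alpha(\Uh,d)$ and $0<\eps\le1/2$. There are fixed vectors $\xt_i\in\{\xi_i,0\}$ with $|\xt_i|^2\le C_\eps d$ and, on a common probability space, random subspaces $W_0,W_1,\ldots$ and random indices $\kappa(\Hc)$ for all $\Hc\subseteq[n]$, with the following properties. For every $\Hc$, with $T_{\Hc}=\E P_{W_{\kappa(\Hc)}}$,
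\begin{gather}
\dim W_{\kappa(\Hc)}\le C_\eps\frac{d|\Hc|}{n},\qquad \E\,\ell(\kappa(\Hc))\le C_\eps\Big(1+\frac{d|\Hc|}{n}\Big), \label{eqn:cost}\\
\frac1n\sum_{i\notin\Hc}\xt_i\xt_i^{\top}\ \succeq\ \alpha(I-T_{\Hc})-\eps I. \label{eqn:repair}
\end{gather}
\end{thm}

Fix positive integers $d_1,d_2$ and define
\[
\alpha_1=\alpha(\Uh,d_1),\quad \alpha_2=\alpha(\Vh,d_2),\quad
\rho_1=\min\{d_1,\max_i|\xi_i|^2\},\quad \rho_2=\min\{d_2,\max_j|\eta_j|^2\}.
\]

\begin{thm}\label{thm:tensor}
Let $\xt_i$ and $\et_j$ be given by Theorem~\ref{thm:repair} for $(\Uh,d_1,\eps)$ and $(\Vh,d_2,\eps)$. Then the list of the $mn$ vectors $\xt_i\otimes\et_j$ is $\big(\alpha_1\alpha_2-6\eps,\ C_\eps(\rho_1d_2+\rho_2d_1),\ C_\eps\big)$-flat.
\end{thm}

Theorems~\ref{thm:flat} and~\ref{thm:tensor} together answer our question.

\begin{thm}\label{thm:main}
Let $\Uh$ and $\Vh$ be any matrices with orthonormal columns, and let $0<\eps<1$ and $t>0$. If
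\[
N\ge C_\eps\,(\rho_1d_2+\rho_2d_1+\rho_1\rho_2\,t),
\]
and in particular if $N\ge C_\eps d_1d_2(1+t)$, then with probability at least $1-e^{-t}$,
\[
\gamma(\Omega)\ \ge\ \alpha(\Uh,d_1)\,\alpha(\Vh,d_2)-\eps .
\]
\end{thm}
\begin{proof}
Apply Theorems~\ref{thm:tensor} and~\ref{thm:flat} with accuracy $\eps/13$. For $e=(i,j)$, let $\zeta_e=\xt_i\otimes\et_j$ and let $\delta_e$ indicate $e\in\Omega$. Then $X=\lmin(\frac1N\sum_e\delta_e\zeta_e\zeta_e^{\top})$ satisfies $X\le\gamma(\Omega)$ and $\E X\ge\alpha_1\alpha_2-12\eps/13$. Let $x$ be a unit eigenvector for $X$. Replacing $\delta_e$ by an independent copy $\delta_e'$ raises $X$ by at most $\delta'_e\langle\zeta_e,x\rangle^2/N$. Since $|\zeta_e|^2\le C_\eps\rho_1\rho_2$,
\[
\sum_e\E[(X^{(e)}-X)_+^2\mid\delta]\le\frac{p}{N^2}\sum_e\langle\zeta_e,x\rangle^4\le\frac{C_\eps\rho_1\rho_2}{N}.
\]
Now use Theorem~\ref{thm:blm} with $s=\eps/13$.
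\end{proof}

For the algorithm, we obtain an error comparable to that of the best core, which would require all of $M$.

\begin{thm}\label{thm:full}
Let $M$ be arbitrary, and condition on $\Uh$ and $\Vh$. Assume $\alpha(\Uh,d_*)\ge1/2$ and $\alpha(\Vh,d_*)\ge1/2$, and let $\rho=\min\{d_*,\muh r\}$. If $N\ge C\rho(d_*+\rho t)$, then for any $q>0$, with probability at least $1-e^{-t}-q$,
\[
\|M-\Mh\|_F^2\le\Big(1+\frac8q\min\Big\{1,\frac{8\muh^2r^2}{N}\Big\}\Big)\min_Z\|M-\Uh Z\Vh^{\top}\|_F^2 .
\]
\end{thm}
\begin{proof}
By Theorem~\ref{thm:main} with $\eps=1/8$, we have $\gamma(\Omega)\ge1/8$ with probability at least $1-e^{-t}$. Let $Z_0=\Uh^{\top}M\Vh$ be the best core and let $M_\perp=M-\Uh Z_0\Vh^{\top}$. Then $\|M-\Mh\|_F^2=\|M_\perp\|_F^2+\|Z_*-Z_0\|_F^2$. The matrix $\Rt_\Omega(\Uh(Z_*-Z_0)\Vh^{\top})$ is an orthogonal projection of $\Rt_\Omega(M_\perp)$. This fact and the normal equations give, respectively,
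\[
\|Z_*-Z_0\|_F^2\le\frac8p\|\Rt_\Omega(M_\perp)\|_F^2,\qquad
\|Z_*-Z_0\|_F^2\le\frac{64}{p^2}\|\Uh^{\top}\Rt_\Omega(M_\perp)\Vh\|_F^2 .
\]
The first right side has mean $8\|M_\perp\|_F^2$. Since $\Uh^{\top}M_\perp\Vh=0$, the second has mean at most $64\muh^2r^2\|M_\perp\|_F^2/N$. Apply Markov's inequality to the one with the smaller mean.
\end{proof}

The number of entries cannot be reduced in general.

\begin{thm}\label{thm:lower}
For all integers $1\le k\le r$ and $\rho\ge2r$, there is a basis $\Uh=\Vh$ with $\muh r=\rho$ and with $\alpha(\Uh,d_*)\ge1/2$ for $d_*=\lceil C\rho\log(2k)\rceil$, such that $\Pr\{\gamma(\Omega)=0\}\ge1/3$ whenever $N\le\frac12\rho^2\log(2k)$.
\end{thm}
\begin{proof}
Let $n$ be a large multiple of $\rho2^r$. For each $a\le k$, let a fraction $1/\rho$ of the $\xi_i$ equal $\sqrt\rho\,e_a$. Let half of the $\xi_i$ run evenly over the vectors $\sqrt2\,(0,\sigma)$ with $\sigma\in\{\pm1\}^{r-k}$, and let the rest be zero. The empirical covariance is block diagonal. The claim about $\alpha$ follows from the scalar Chernoff bound on the first $k$ coordinates and from the fourth moment bound of \citet{oliveira} on the others.

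For $\gamma(\Omega)>0$, the set $\Omega$ must meet each of $k^2$ disjoint blocks of $n^2/\rho^2$ entries. Since $p\le1/2$ for large $n$, each block is missed with probability at least $e^{-2N/\rho^2}\ge1/(2k)$, independently. So all are met with probability at most $e^{-k/2}<2/3$.
\end{proof}

\paragraph{Remark} The matrix Chernoff bound gives $\alpha_1,\alpha_2\ge3/4$ for $d_1=d_2=O(\muh r\log 2r)$. Theorem~\ref{thm:main} then yields $\gamma(\Omega)\ge1/2$ from $O(\muh^2r^2(t+\log 2r))$ entries, which is the bound of \citet{jinzhu} up to the constant. Any better estimate for the factors now passes to the product. For example, suppose the $\xi_i$ and $\eta_j$ are distributed as sparse sign vectors with independent entries and about $\log r$ nonzeros. Then $d_*=O(r)$ by \citet{tropp25}, and $O(r^2)$ entries suffice. For these bases (\ref{eqn:old}) gives no better than $r^2\log r$, and the fourth moment bound applied to the product gives $r^4/\log^2r$.

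The level $\alpha_1\alpha_2$ is sharp as well: take $r=1$, let $\xi_i^2=\alpha_1$ and $\eta_j^2=\alpha_2$ for all but one $i$ and one $j$, and let $n,m\to\infty$. Also, Theorem~\ref{thm:tensor} with $m=r_2=d_2=1$ is a converse to Theorem~\ref{thm:flat}. So flatness, after the longest vectors are replaced by zero, is necessary as well as sufficient.

\subsection{Detailed Proofs}

\subsubsection{Proof of Theorem~\ref{thm:flat}}
We reveal information about the sample gradually and follow the conditional mean of its worst direction. Refining a partition until no cheap refinement gains much energy is the idea behind the regularity lemma, in the information-theoretic form of \citet{tao}. Step 3 is a change of measure of the PAC-Bayesian kind used by \citet{oliveira}.

We may assume $p<1$ and $\beta>5\eps$. Put $u_e=\zeta_e/\sqrt D$, so that $|u_e|\le1$. For each $\delta\in\{0,1\}^L$, fix a unit eigenvector $x=x(\delta)$ for the least eigenvalue of $\sum_e\delta_eu_eu_e^{\top}$. Set
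\[
a_j=2^{-j}\sqrt{\eps/K},\qquad b_j=2^{2-j},\qquad\mbox{so that}\quad b_j^2=16Ka_j^2/\eps .
\]

\paragraph{The exploration.} We maintain a cell $\Ac\subseteq\{0,1\}^L$ that contains $\delta$, initially the whole cube, and write $\bar x=\E[x\mid\Ac]$. In stage $j=1,2,\ldots$ we repeat the following moves, with ties broken by a fixed rule, until neither applies.
\begin{itemize}
\item \emph{Probe.} If some index $e$ not yet probed has $|\langle u_e,\bar x\rangle|\ge b_j$, record $\tau_e=j$ and $g_e=\langle u_e,\bar x\rangle$. Then reveal $\delta_e$ and restrict $\Ac$ accordingly.
\item \emph{Hint.} Otherwise, if some partition $Q$ of $\Ac$ satisfies
\[
\E\big[\,|\E[x\mid Q]-\bar x|^2\mid\Ac\,\big]>a_j^2\,\Ent(Q\mid\Ac),
\]
replace $\Ac$ by the part that contains $\delta$.
\end{itemize}
Each move probes a new index or shrinks $\Ac$, so the moves form a finite decision tree. After the last move, neither rule applies for arbitrarily small $a_j$ and $b_j$. Hence at that point $\bar x=x$, and $\langle u_e,x\rangle=0$ for every index never probed. For such an index put $\tau_e=\infty$ and $g_e=0$, with $a_\infty=b_\infty=0$.

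Along the moves, $\bar x$ is a martingale that ends at $x$. Its squared increments therefore have expected sum at most $1$. Let $\Lambda_j$ be the sum of $-\log\Pr(\mbox{new cell}\mid\mbox{old cell})$ over the hints of stages $1,\ldots,j$. The rule for hints gives $\sum_ja_j^2\,\E[\Lambda_j-\Lambda_{j-1}]\le1$. Also, Jensen's inequality gives $\E g_e^2\le\E\langle u_e,x\rangle^2$. Summing a geometric series and using (b), we get
\begin{equation}
\sum_{j\ge1}a_j^2\,\E\Lambda_j\le\frac43,\qquad \frac DL\sum_e\E g_e^2\le1. \label{eqn:budget}
\end{equation}

\paragraph{Step 1: the increments between stages are opaque.} Let $x_j$ be the value of $\bar x$ at the end of stage $j$, let $x_0=0$, and let $\Delta_j=x_{j+1}-x_j$. Then $\sum_{j\ge0}\E|\Delta_j|^2=1$. Fix $j\ge1$ and condition on the cell at the end of stage $j$. If $z$ is a function of $\Delta_j$, then $\E[x\mid z]-x_j=\E[\Delta_j\mid z]$. No hint applies to this cell, so
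\[
2\,\E\langle\Delta_j/a_j,z\rangle-\E|z|^2\le a_j^{-2}\,\E\big|\E[\Delta_j\mid z]\big|^2\le\Ent(z).
\]
Thus $\Delta_j/a_j$ is conditionally opaque. Apply (c) to it, and apply (b) to $\Delta_0$. Since $\sum_{j\ge1}Ka_j^2\le\eps$,
\begin{equation}
\frac DL\sum_e\E\Big[\langle u_e,\Delta_0\rangle^2+\sum_{j\ge1}\min\{\langle u_e,\Delta_j\rangle^2,a_j^2\}\Big]\ge\beta-\eps. \label{eqn:spread}
\end{equation}

\paragraph{Step 2: the probes collect this energy.} Define $w_e=\min\{g_e^2,\,16b_{\tau_e}^2/\eps^2\}$. Fix $e$, drop it from the notation, and let $f_j=\langle u,x_j\rangle$. Since $b_1=2$, we have $\tau\ge2$. The terms of (\ref{eqn:spread}) with $j\ge\tau-1$ sum to at most $\frac{16}3a_\tau^2\le\eps b_\tau^2\le\eps g^2$. For the other terms we use the identity $\E[2f_jf_{j+1}-f_j^2;\tau>j]=\E[f_j^2;\tau>j]$, which holds for $j\ge1$ by the martingale property and for $j=0$ because $f_0=0$. It gives
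\[
\E[(f_{j+1}-f_j)^2;\tau>j+1]=\E[f_{j+1}^2;\tau>j+1]-\E[f_j^2;\tau>j]+\E[2f_jf_{j+1}-f_j^2;\tau=j+1].
\]
When we sum over $j\ge0$, the first two terms telescope to $\E[\langle u,x\rangle^2;\tau=\infty]=0$. The event $\{\tau=j+1\}$ is a disjoint union of cells at which $e$ is probed. On each of them $f_j$ is constant and $f_{j+1}$ has conditional mean $g$. So the sum equals $\E[2f_{\tau-1}g-f_{\tau-1}^2;\tau<\infty]$. The index was still unprobed at the end of stage $\tau-1$, so $|f_{\tau-1}|\le2b_\tau$ and
\[
2f_{\tau-1}g-f_{\tau-1}^2\le\min\{g^2,\,4b_\tau|g|\}\le w+\eps g^2 .
\]
The last inequality follows by treating $|g|\le4b_\tau/\eps$ and $|g|>4b_\tau/\eps$ separately. With (\ref{eqn:budget}) and (\ref{eqn:spread}), we obtain
\begin{equation}
\frac DL\sum_e\E w_e\ge\beta-3\eps. \label{eqn:harvest}
\end{equation}

\paragraph{Step 3: the probed indices are sampled at nearly the usual rate.} Fix $j$. Put $s_e=\eps^3w_e/(16b_j^2)$ if $\tau_e=j$, and $s_e=0$ otherwise. Then $s_e\le\eps$, and $s_e$ is known just before $e$ is probed. Write $\pi(1)=p$ and $\pi(0)=1-p$.

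Consider an auxiliary random walk down the decision tree, run to the end of stage $j$. At a hint it follows the true conditional probabilities. At a probe of $e$ it chooses the value $\delta_e$ with probability $\pi(\delta_e)e^{-s_e\delta_e}/(1-p+pe^{-s_e})$, and it is killed if that value is impossible in the current cell. A cell at the end of stage $j$ fixes all coordinates probed so far. Its true probability is therefore at most the product of $\pi(\delta_e)$ over those coordinates. The auxiliary probabilities of these cells sum to at most one, so
\[
\E\Big[e^{-\Lambda_j}\prod_e\frac{e^{-s_e\delta_e}}{1-p+pe^{-s_e}}\Big]\le1 .
\]
For $0\le s\le\eps$ we have $-\log(1-p+pe^{-s})\ge(1-\eps)ps$. Jensen's inequality now gives
\[
\E\sum_es_e\delta_e\ge(1-\eps)p\,\E\sum_es_e-\E\Lambda_j .
\]
Multiply by $16b_j^2/\eps^3=256Ka_j^2/\eps^4$, sum over $j$, and use (\ref{eqn:budget}):
\begin{equation}
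\E\sum_e\delta_ew_e\ge(1-\eps)p\sum_e\E w_e-\frac{342K}{\eps^4}. \label{eqn:count}
\end{equation}

\paragraph{Step 4: conclusion.} Let $\theta_e$ be the change in $\bar x$ caused by probing $e$, with $\theta_e=0$ if $\tau_e=\infty$. Then $\sum_e\E|\theta_e|^2\le1$. Just after the probe, $\delta_e$ is known and $\langle u_e,x\rangle$ has conditional mean $g_e+\langle u_e,\theta_e\rangle$. Hence
\[
\E\,\delta_e\langle u_e,x\rangle^2\ge\E\,\delta_e(g_e+\langle u_e,\theta_e\rangle)^2\ge(1-\eps)\,\E\,\delta_ew_e-\E|\theta_e|^2/\eps .
\]
Sum over $e$ and multiply by $D/N$. By (\ref{eqn:harvest}) and (\ref{eqn:count}), the expected least eigenvalue is at least $(1-\eps)^2(\beta-3\eps)-343KD/(\eps^4N)$. Since $\beta\le1$, the theorem follows. \qed

\subsubsection{Proof of Theorem~\ref{thm:repair}}
Let $W_0=\{0\}$ and $\theta=\eps/4$. We may assume $\alpha\ge\eps$, since otherwise $\kappa=0$ and $\xt_i=0$ will do. Put $k=\lceil16/\theta^3\rceil$ and $s=kd/(1-\theta/2)$. For a multiset $Y$, let $\Sigma_Y=\frac1s\sum_{i\in Y}\xi_i\xi_i^{\top}$. A Poisson sample $Y$ of size $s$ satisfies
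\begin{equation}
\Pr\{\Sigma_Y\succeq(\alpha-\theta)I\}\ge1-\theta. \label{eqn:boost}
\end{equation}
Indeed, by Chebyshev's inequality it has at least $kd$ draws, except with probability $\theta/4$. Split the first $kd$ draws into $k$ groups of $d$. The least eigenvalues of their empirical covariances, capped at $1$, are independent with mean $\alpha$. Their average is at least $\alpha-\theta/2$, except with probability $\theta/16$. Superadditivity of $\lmin$ gives (\ref{eqn:boost}).

\paragraph{The list.} Let $Y_1,Y_2,\ldots$ be independent copies of $Y$. For $\kappa\ge1$, let $W_\kappa$ be spanned by the eigenvectors of $\Sigma_{Y_\kappa}$ with eigenvalue less than $\alpha-\theta$. Given $\Hc$, put $h=s|\Hc|/n$ and let $\kappa'$ be the first index for which $Y'=Y_{\kappa'}$ avoids $\Hc$. (Naming a conditioned sample by its position in a shared list is a standard device; see \citealp{hjmr}.) The index $\kappa'$ is geometric with mean $e^h$, so $\E\,\ell(\kappa')\le2h+3$.

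The multiset $Y'$ is distributed as $Y$ with its elements in $\Hc$ deleted. The number deleted has mean $h$, and it bounds the rank of the change in $\Sigma_Y$. By (\ref{eqn:boost}), eigenvalue interlacing and Markov's inequality, $\dim W_{\kappa'}\le h/\theta$ with probability at least $1-2\theta$. Set $\kappa(\Hc)=\kappa'$ when this inequality holds, and $\kappa(\Hc)=0$ otherwise. This proves (\ref{eqn:cost}).

\paragraph{The covariance bound.} Let $\omega=\theta^2/32$, and call $i$ long if $|\xi_i|^2>s/\omega$. Put $\xt_i=0$ for long $i$, and $\xt_i=\xi_i$ otherwise. Fix a unit vector $x$ and define
\[
y=\sum_{i\in Y',\ i\ \mathrm{long}}\frac{\xi_i\xi_i^{\top}x}{|\xi_i|^2}.
\]
Since $\frac1n\sum_i\xi_i\xi_i^{\top}=I$, we have $|\E y|\le\omega$ and $\E|y-\E y|^2\le\omega$. Thus $\E|y|^2\le(\theta/4)^2$. Adding a copy of a long $i$ to $Y'$ turns $\xi_i^{\top}(x-y)$ into $-\xi_i^{\top}y$, while adding any other $i$ leaves $y$ unchanged. So (\ref{eqn:mecke}) gives
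\[
\E\,(x-y)^{\top}\Sigma_{Y'}(x-y)=\frac1n\sum_{i\notin\Hc}\E\,(\xt_i^{\top}x-\xi_i^{\top}y)^2 .
\]
Let $P'=P_{W_{\kappa'}}$, so that $\Sigma_{Y'}\succeq(\alpha-\theta)(I-P')$. The triangle inequality in $L^2$, used on both sides of this identity, yields
\[
\Big(\frac1n\sum_{i\notin\Hc}(\xt_i^{\top}x)^2\Big)^{1/2}\ge\Big((\alpha-\theta)\,\E|(I-P')x|^2\Big)^{1/2}-\frac\theta2 .
\]
The square root on the right is at most $1$. Hence $\frac1n\sum_{i\notin\Hc}(\xt_i^{\top}x)^2\ge\alpha\,\E|(I-P')x|^2-2\theta$. Replacing $\kappa'$ by $\kappa(\Hc)$ loses at most another $2\theta$, which proves (\ref{eqn:repair}). \qed

\subsubsection{Proof of Theorem~\ref{thm:tensor}}
We use opacity through the following lemma. It is a coding argument familiar from model selection~\citep{bbm}.

\begin{lemma}\label{lem:code}
Let $\Delta$ be opaque. Let $(\Wc_\sigma)$ be a countable family of subspaces, with lengths $\mathrm{len}(\sigma)$ such that $\sum_\sigma e^{-\mathrm{len}(\sigma)}\le1$. For every rule $\sigma=\sigma(\Delta)$,
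\[
\E|P_{\Wc_\sigma}\Delta|^2\le\E\big[4\dim\Wc_\sigma+2\,\mathrm{len}(\sigma)\big].
\]
The family, the lengths and the rule may depend on auxiliary randomness independent of $\Delta$.
\end{lemma}
\begin{proof}
Condition on the auxiliary randomness, and fix an orthonormal basis of each subspace. Let $y=P_{\Wc_\sigma}\Delta$, and obtain $z$ by rounding the coordinates of $y$ to integers, toward zero. Then
\[
2\langle\Delta,z\rangle-|z|^2=|y|^2-|y-z|^2\ge|y|^2-\dim\Wc_\sigma .
\]
Since $\sum_{k\in\mathbb Z}e^{-k^2/2}<e$, the weights $\exp(-\mathrm{len}(\sigma)-\dim\Wc_\sigma-|z|^2/2)$ of all possible pairs $(\sigma,z)$ sum to at most $1$. Gibbs' inequality gives $\Ent(z)\le\E[\mathrm{len}(\sigma)+\dim\Wc_\sigma+|y|^2/2]$. Insert both bounds in (\ref{eqn:opaque}).
\end{proof}

We have $|\xt_i|^2\le C_\eps\rho_1$ and $|\et_j|^2\le C_\eps\rho_2$. Since $\rho_2\le d_2$, condition (a) holds once $D\ge C_\eps\rho_1d_2$. We fix $D$ at the end, and no constant $C_\eps$ below depends on it. The upper bound in (b) is clear, so we may assume $\alpha_1\alpha_2>6\eps$. Let $S=\frac1n\sum_i\xt_i\xt_i^{\top}$. By (\ref{eqn:cost}) we have $T_\emptyset=0$, so (\ref{eqn:repair}) gives $(\alpha_1-\eps)I\preceq S\preceq I$. Together with the same bound for the $\et_j$, this proves (b). It remains to prove (c).

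\paragraph{Step 1: the energy lost by truncation.} Fix for now a value $\Delta\in\R^{r_1\times r_2}$, and define
\[
y_i=\Delta^{\top}\xt_i,\qquad \Hc_i=\{j:(y_i^{\top}\et_j)^2>D\},\qquad \Hc=\{i:\Hc_i\ne\emptyset\}.
\]
We have $\frac1n\sum_i|y_i|^2\le\|\Delta\|_F^2$, and $i\in\Hc$ forces $|y_i|^2>D/(C_\eps\rho_2)$. By Markov's inequality,
\begin{equation}
\frac{|\Hc_i|}{m}\le\frac{|y_i|^2}{D},\qquad \frac{|\Hc|}{n}\le\frac{C_\eps\rho_2\|\Delta\|_F^2}{D}. \label{eqn:heavy}
\end{equation}
Let $T$ be the matrix that Theorem~\ref{thm:repair} assigns to $\Hc$ for $\Uh$, and let $T_i$ be the one it assigns to $\Hc_i$ for $\Vh$. All of them lie between $0$ and $I$, and $T_i=0$ for $i\notin\Hc$. Put
\[
F=\frac1n\sum_i\xt_i(T_iy_i)^{\top},\qquad \phi=\langle F,\Delta\rangle=\frac1n\sum_iy_i^{\top}T_iy_i .
\]
Applying (\ref{eqn:repair}) for $\Vh$ to each $y_i$, we get
\begin{equation}
\Gamma(\Delta):=\frac1{mn}\sum_{i,j}\min\{(\xt_i^{\top}\Delta\et_j)^2,D\}\ \ge\ \alpha_2\big(\langle\Delta,S\Delta\rangle-\phi\big)-\eps\|\Delta\|_F^2. \label{eqn:rows}
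\end{equation}

\paragraph{Step 2: bounding $\phi$.} Let $G=S-(\alpha_1-2\eps)I$, so that $\eps I\preceq G\preceq I$. By (\ref{eqn:repair}) for $\Uh$, we have $\frac1n\sum_{i\in\Hc}\xt_i\xt_i^{\top}\preceq G+T$. For $i\in\Hc$ and any vector $v$, we have $2v^{\top}T_iy_i-y_i^{\top}T_iy_i\le v^{\top}T_iv\le|v|^2$. Taking $v=X^{\top}\xt_i$ and summing, we find that for every matrix $X$,
\begin{equation}
2\langle F,X\rangle-\phi\le\langle X,(G+T)X\rangle. \label{eqn:dual}
\end{equation}
Choose $X=(I-\eps G^{-1}T)^l\Delta$ with $l=\lceil\eps^{-2}\rceil$. The matrix $J=\eps G^{-1/2}TG^{-1/2}$ satisfies $0\preceq J\preceq I$ and $G^{1/2}X=(I-J)^lG^{1/2}\Delta$. Since $\lambda(1-\lambda)^{2l}\le1/(2l)$ on $[0,1]$,
\[
\langle X,GX\rangle\le\langle\Delta,G\Delta\rangle,\qquad \langle X,TX\rangle\le\frac{\|\Delta\|_F^2}{2l\eps}\le\eps\|\Delta\|_F^2 .
\]
Let $\psi=\langle F,\Delta-X\rangle$. The left side of (\ref{eqn:dual}) equals $\phi-2\psi$, so $\phi\le\langle\Delta,G\Delta\rangle+\eps\|\Delta\|_F^2+2\psi$. Then (\ref{eqn:rows}) becomes
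\[
\Gamma(\Delta)\ge(\alpha_1\alpha_2-4\eps)\|\Delta\|_F^2-2\alpha_2\psi .
\]
It therefore suffices to show that, for opaque $\Delta$,
\begin{equation}
\E\,\psi\le\eps\,\E\|\Delta\|_F^2+C_\eps. \label{eqn:goal}
\end{equation}

\paragraph{Step 3: $\psi$ is a correlation with a small subspace.} We introduce the following auxiliary objects, independent of each other and of $\Delta$:
\begin{itemize}
\item $l$ copies of the construction of Theorem~\ref{thm:repair} for $\Uh$. Let $P_1,\ldots,P_l$ project onto the subspaces that they select for $\Hc$.
\item For each $i\in[n]$, one copy of the construction for $\Vh$. Let $P_i'$ project onto the subspace that it selects for $\Hc_i$.
\item Uniform variables $\omega_1,\ldots,\omega_n$ in $[0,1]$.
\end{itemize}
Define $R=I-\prod_{k=1}^l(I-\eps G^{-1}P_k)$. Then $\E[R\Delta\mid\Delta]=\Delta-X$ and $\rank(R)\le\sum_k\rank(P_k)$. Each factor of the product becomes a contraction after conjugation by $G^{1/2}$, so $\|R\|_2\le\chi:=1+\eps^{-1/2}$. Put $\pi_i=|R^{\top}\xt_i|^2/(n\chi^2)$ and $\Ic=\{i:\omega_i<\pi_i\}$. Since $|\xi_i|^2\le n$ and $S\preceq I$,
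\begin{equation}
\pi_i\le\min\{1,\ C_\eps\rho_1/n\},\qquad \sum_i\pi_i\le\rank(R)\le C_\eps d_1|\Hc|/n. \label{eqn:pi}
\end{equation}
Define
\[
\Fh=\sum_{i\in\Ic}\frac{R^{\top}\xt_i\,(P_i'y_i)^{\top}}{n\pi_i},\qquad
\Wc=\sum_{i\in\Ic}(R^{\top}\xt_i)\otimes\mathrm{range}(P_i'),
\]
so that $\Fh\in\Wc$. Over the $\omega_i$ alone, $\Fh$ has variance at most $\frac{\chi^2}{n}\sum_i|y_i|^2$ and mean $R^{\top}F'$, where $F'=\frac1n\sum_i\xt_i(P_i'y_i)^{\top}$. The Cauchy--Schwarz inequality gives $\|F'\|_F\le\|\Delta\|_F$. Given $\Delta$, the matrix $F'$ has mean $F$ and is independent of $R$. Hence
\[
\E\langle\Fh,\Delta\rangle=\E\,\psi,\qquad \E\|\Fh\|_F^2\le2\chi^2\,\E\|\Delta\|_F^2 .
\]
Because $\langle\Fh,\Delta\rangle=\langle\Fh,P_{\Wc}\Delta\rangle\le\frac{\eps}{4\chi^2}\|\Fh\|_F^2+\frac{\chi^2}{\eps}\|P_{\Wc}\Delta\|_F^2$, it follows that
\begin{equation}
\E\,\psi\le\frac\eps2\,\E\|\Delta\|_F^2+\frac{\chi^2}{\eps}\,\E\|P_{\Wc}\Delta\|_F^2. \label{eqn:psi}
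\end{equation}

\paragraph{Step 4: the subspace has a short description.} Fix the auxiliary objects. The $l$ indices of $P_1,\ldots,P_l$ determine $R$ and hence $\Ic$, so the set $\Ic$ costs nothing to describe. These indices, followed by the indices of the $P_i'$ for $i\in\Ic$, form a string $\sigma$ that determines $\Wc$. Let $\mathrm{len}(\sigma)$ be the sum of $\ell$ over the string. Summing over the later indices first shows that $\sum_\sigma e^{-\mathrm{len}(\sigma)}\le1$. Given $\Delta$, the set $\Ic$ is independent of the constructions for $\Vh$. So (\ref{eqn:cost}), (\ref{eqn:heavy}) and (\ref{eqn:pi}) give
\begin{align*}
\E[\dim\Wc+\mathrm{len}(\sigma)\mid\Delta]
&\le C_\eps\Big(1+\frac{d_1|\Hc|}{n}\Big)+C_\eps\sum_i\E[\pi_i\mid\Delta]\Big(1+\frac{d_2|\Hc_i|}{m}\Big)\\
&\le C_\eps+C_\eps\,\frac{\rho_2d_1+\rho_1d_2}{D}\,\|\Delta\|_F^2 .
\end{align*}
Now apply Lemma~\ref{lem:code} to the last term of (\ref{eqn:psi}). If $D$ is a sufficiently large multiple of $\rho_1d_2+\rho_2d_1$, by a factor polynomial in $1/\eps$, that term is at most $\frac\eps2\,\E\|\Delta\|_F^2+C_\eps$. This proves (\ref{eqn:goal}) and the theorem. \qed

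\begin{thebibliography}{99}
\bibitem[Barron et~al.(1999)]{bbm} A.~Barron, L.~Birg\'e, and P.~Massart. Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields}, 113, 1999.
\bibitem[Beretta and Musco(2026)]{bm} L.~Beretta and C.~Musco. A tight analysis of Khatri--Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.
\bibitem[Boucheron et~al.(2003)]{blm} S.~Boucheron, G.~Lugosi, and P.~Massart. Concentration inequalities using the entropy method. \emph{Ann. Probab.}, 31, 2003.
\bibitem[Cama\~no et~al.(2025)]{cemt} C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.
\bibitem[Drineas et~al.(2008)]{dmm} P.~Drineas, M.~W. Mahoney, and S.~Muthukrishnan. Relative-error CUR matrix decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 30, 2008.
\bibitem[Dughmi et~al.(2011)]{dry} S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. In \emph{STOC}, 2011. arXiv:1103.0040.
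\bibitem[Harsha et~al.(2010)]{hjmr} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Trans. Inform. Theory}, 56, 2010.
\bibitem[Jin and Zhu(2014)]{jinzhu} R.~Jin and S.~Zhu. CUR algorithm with incomplete matrix observation. arXiv:1403.5647, 2014.
\bibitem[Koltchinskii and Mendelson(2015)]{km} V.~Koltchinskii and S.~Mendelson. Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.}, 2015.
\bibitem[Litvak et~al.(2005)]{lprt} A.~Litvak, A.~Pajor, M.~Rudelson, and N.~Tomczak-Jaegermann. Smallest singular value of random matrices and geometry of random polytopes. \emph{Adv. Math.}, 195, 2005.
\bibitem[Oliveira(2016)]{oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem[Pfister et~al.(2026)]{psz} H.~D. Pfister, O.~Sprumont, and G.~Z\'emor. Classical tensor codes and quantum Tanner codes achieve capacity on erasure channels. arXiv:2611.14087, 2026.
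\bibitem[Samorodnitsky(2020)]{sam} A.~Samorodnitsky. An upper bound on $\ell_q$ norms of noisy functions. \emph{IEEE Trans. Inform. Theory}, 66, 2020.
\bibitem[Srivastava and Vershynin(2013)]{sv} N.~Srivastava and R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 41, 2013.
\bibitem[Tao(2006)]{tao} T.~Tao. Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.}, 1, 2006.
\bibitem[Tropp(2012)]{tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Tropp(2025)]{tropp25} J.~A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.
\bibitem[Xu et~al.(2013)]{xjz13} M.~Xu, R.~Jin, and Z.-H. Zhou. Speedup matrix completion with side information: application to multi-label learning. In \emph{NIPS}, 2013.
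\bibitem[Xu et~al.(2015)]{xjz15} M.~Xu, R.~Jin, and Z.-H. Zhou. CUR algorithm for partially observed matrices. In \emph{ICML}, 2015. arXiv:1411.0860.
\end{thebibliography}

\end{document}
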